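\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\Pl}{\Pi}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\var}{\mathrm{var}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Resetting elasto-plastic oscillators by a single control,\\
and mixing under atomic noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

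\begin{document}
\maketitle

\begin{abstract}
We ask whether one load, chosen without knowing the initial state, can bring
any bounded set of states of a scalar elasto-plastic oscillator exactly to one
point. For smooth dissipative drifts whose first two derivatives grow
sublinearly in the velocity, we give a necessary and sufficient pointwise
condition. The same condition decides whether some finitely supported noise
makes the oscillator exponentially mixing in total variation. For linear
damping and stiffness, we find a sharp lower bound for the resetting time.
Under coin-tossing noise, and a non-resonance assumption in the underdamped
case, this classical oscillator mixes in total variation for exactly one
amplitude, which is explicit.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

An ordinary differential equation with Lipschitz coefficients has an injective
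flow. A control that steers it exactly to a target must therefore depend on the
initial state. Constraints can destroy injectivity, and this article asks how
far that effect goes for the elasto-plastic oscillator studied by Mertz,
Nersesyan and Rissel \cite{MNR}. Can a \emph{single} load send \emph{all}
states of a bounded set exactly to the same point? We call such a load a reset.

A dimension count suggests that the answer is no. A plastic phase erases the
stress, but the velocity solves an unconstrained equation, so one dimension
should survive. We show that the velocity can be erased as well, and we
characterize, within a class of smooth drifts, when this happens. Resets also
produce mixing in total variation for noises that have no density.

\subsection{Review on finite-time convergence in constrained models}

Exact loss of memory is known in quasistatic plasticity, where inertia is
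neglected and the stresses solve a sweeping process. Gudoshnikov, Makarenkov
and Rachinskii \cite{GMR1} give conditions under which all solutions reach a
vertex or a face of the moving polyhedron in finite time; see also
\cite{GMR2}. They build on the work of Adly, Attouch and Cabot \cite{AAC} on
oscillators that are stopped by dry friction. In these results the multivalued
term acts directly on the variable that is erased. In the model considered
here, the velocity equation contains no such term.

Steering without observation is an old idea. It appears as synchronizing words
for finite automata \cite{Volkov} and as sensorless manipulation in robotics
\cite{EM}. To our knowledge, it has not been studied for elasto-plastic
oscillators with inertia.

\subsection{Review on mixing via controllability}

The randomly forced elasto-plastic oscillator goes back to Karnopp and Scharton
\cite{KS}, and Bensoussan and Turi \cite{BT} proved its unique ergodicity under
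white noise. Extending a criterion of Shirikyan \cite{Sh}, the authors of
\cite{MNR} obtain exponential mixing in total variation for white and
decomposable noises. They use exact controllability in arbitrarily short time,
with controls that depend on the initial state. They also assume that certain
finite-dimensional projections of the noise have positive densities.

Density assumptions likewise underlie the later total variation results for
singular particle systems \cite{MNR2} and for time-correlated noises
\cite{KuSh,GK}. We use instead the coalescence of trajectories under a common
input, which is familiar from exact simulation \cite{PW}. Once coalescence is
available, mixing follows by a standard argument. The work lies in deciding
when it occurs.

\subsection{Overview of the results}

On the strip $\M:=\R\times[-1,1]$, consider
\begin{equation}\label{eq:model}
 \dot y=f(y,z)+u,\qquad y\in\dot z+\partial g(z),
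\end{equation}
where $g$ equals $0$ on $[-1,1]$ and $+\infty$ elsewhere. Here $y$ is the
velocity, $z$ is the stress, and the load $u$ is a control or a noise.

\begin{theorem*}
Let $f$ be smooth, with $yf(y,z)\le-\alpha y^2+C$ for some $\alpha,C>0$, and
with $|Df|+|D^2f|=o(|y|)$ as $|y|\to\infty$, uniformly in $z$. The following
are equivalent.
\begin{enumerate}
\item There is no $\rho\ge0$ such that
 $\partial_zf+\rho\,\partial_yf\ge\rho^2$ everywhere on $\M$.
\item Every bounded subset of $\M$ can be steered exactly to $(0,0)$ by a
 single control.
\item Some i.i.d.\ noise, with finitely many possible loads per time step,
 makes \eqref{eq:model} exponentially mixing in total variation.
\end{enumerate}
\end{theorem*}

This combines Theorems~\ref{thm:main} and~\ref{thm:atomic}. The equivalence
fails if $o(|y|)$ is replaced by $O(|y|)$. Note that we require smoothness on
all of $\M$, whereas \cite{MNR} needs it only near one point.

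For the classical drift $f=-cy-kz$ with $c,k>0$, more can be said. Let $\tau$
be the time at which the impulse response of the elastic oscillator peaks, and
set
\begin{equation}\label{eq:constants}
 \theta:=\frac{c}{\sqrt k}\,\e^{-c\tau/2},\qquad
 A_*:=k\,\frac{1+\theta}{1-\theta},\qquad
 D_*:=2\sqrt k\,\e^{c\tau/2}.
\end{equation}
\begin{itemize}
\item No rectangle $[a,a+D]\times[-1,1]$ with $D>0$ can be reset in time less
 than $\tau$. The infimum of its resetting times equals $\tau$ if and only if
 $D\le D_*$ (Theorem~\ref{thm:time}).
\item Let the load be $\pm A$, with a fair coin tossed at each time step. If
 $A=A_*$, the system is exponentially mixing in total variation. If $A\ne A_*$,
 the total variation distance to equilibrium equals $1$ at every step, for
 almost every initial state. The last claim assumes that $c^2\ge4k$ or that a
 non-resonance condition holds; the latter is satisfied whenever $c$, $k$ and
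 the time step are algebraic (Theorem~\ref{thm:coin}).
\end{itemize}
For example, $f=-2y-z$ gives $\tau=1$, $D_*=2\e$ and $A_*=(\e+2)/(\e-2)$.

The mechanism is a focusing effect. Plastic states with different velocities
unload at different times, and so they spread along a curve in the elastic
region. We choose the load so that each of them yields again with exactly the
current velocity of those that have already yielded. The load is constructed
backward in time, by forcing the boundary of the strip to be an envelope of the
trajectories. Conversely, an interval of states can merge only at a focal point
of the linearized elastic motion. This fact gives the obstructions and the
lower bound $\tau$.

\subsection*{Organization}
Section~\ref{sec:reset} characterizes the drifts that admit resets.
Section~\ref{sec:app} treats atomic noise and the classical oscillator.
Appendix~\ref{app:arc} constructs a reference trajectory, and
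Appendix~\ref{app:harris} states Harris's theorem.

\subsection*{Notations}
We write $x=(y,z)$, and subscripts $y,z,\sigma$ on the functions $f,X,Y,Z$
denote partial derivatives. The \emph{plastic set} is
$\Pl:=\{|z|=1,\ yz>0\}$, and the points $(0,\pm1)$ are the \emph{corners}.
Controls belong to $\mathrm L^2(0,T)$, and $S_t(x;u)$ is the solution of
\eqref{eq:model} at time $t$ with initial state $x$. The total variation
distance is normalized to be $1$ for mutually singular probability measures.
Countable sets may be finite. The constant $C$ may change from line to line.

\section{Resetting via the constraint}\label{sec:reset}

We introduce three conditions on the drift in Section~\ref{ss:frame}, state
the characterization in Section~\ref{ss:main}, and prove it in
Section~\ref{ss:proof}.

\subsection{Framework}\label{ss:frame}

The first condition is assumed throughout the article.

\begin{condition}[Smoothness and dissipation]\label{C1}
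The drift is the restriction to $\M$ of a function in
$\mathrm C^\infty(\R^2)$, and $yf(y,z)\le-\alpha y^2+C$ on $\M$ for some
$\alpha,C>0$.
\end{condition}

Then \eqref{eq:model} is globally well posed (see \cite{MNR,PR}), and its
absolutely continuous solutions obey
\begin{equation}\label{eq:energy}
 \tfrac{\dd}{\dd t}\,y^2\le-\alpha y^2+C_0(1+u^2)
\end{equation}
for some $C_0>0$. Almost everywhere, $\dot z=0$ if $x\in\Pl$ and $\dot z=y$
otherwise. A solution is \emph{elastic} on an interval if $\dot z=y$ there; it
may touch $\partial\M$. Every smooth function $z$ with values in $[-1,1]$ gives
an elastic solution $(\dot z,z)$, for the control $u=\ddot z-f(\dot z,z)$.

Let $(\Delta y,\Delta z)$ be the difference of two solutions on $[0,T]$ with
the same control. Since $\partial g$ is monotone,
\begin{equation}\label{eq:diff}
 \big|\tfrac{\dd}{\dd t}\Delta y\big|\le C(|\Delta y|+|\Delta z|),\qquad
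 \tfrac{\dd}{\dd t}|\Delta z|\le|\Delta y|.
\end{equation}
Gr\"onwall's inequality gives continuous dependence on the initial state. It
also shows that, if $\Delta z(s)=0$, then
\begin{equation}\label{eq:short}
 |\Delta y(t)-\Delta y(s)|+|\Delta z(t)|\le C(t-s)|\Delta y(s)|,
 \qquad s\le t\le T.
\end{equation}
These constants depend only on an upper bound for $T$ and on a Lipschitz
constant of $f$ on a rectangle containing both solutions.

\begin{definition}
A control $u$ \emph{resets} a set $B\subset\M$ in time $T$ if $S_T(B;u)$ is a
single point.
\end{definition}

\begin{condition}[Growth]\label{C2}
As $|y|\to\infty$, one has $\sup_{|z|\le1}(|Df|+|D^2f|)(y,z)=o(|y|)$.
\end{condition}

\begin{condition}[Non-cooperativity]\label{C3}
For every $\rho\ge0$ there is $x\in\M$ with $f_z(x)+\rho f_y(x)<\rho^2$.
\end{condition}

Condition~\ref{C3} fails exactly when the elastic system is cooperative in the
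coordinates $(y-\rho z,z)$ for some $\rho\ge0$. All three conditions are
invariant under the reflection $(x,u)\mapsto(-x,-u)$, which replaces $f(x)$ by
$-f(-x)$.

\begin{example}
Let $f=-a(y)-b(z)$. Dissipation forces $a'>0$ somewhere, so
Condition~\ref{C3} holds if and only if the stiffness $b'$ is positive
somewhere. For general drifts, positive stiffness at a point is not enough. The
drift $f=-y+3z+4\sin(y-z)$ has $f_z(0,0)<0$, but $f_z+f_y\equiv2$, so the
condition fails for $\rho=1$.
\end{example}

\subsection{Main result}\label{ss:main}

For a control $u$, a stress $z_0\in[-1,1]$ and a point $q\in\M$, put
\[
 N_T(z_0,q;u):=\{a\in\R : S_T((a,z_0);u)=q\}.
\]

\begin{theorem}\label{thm:main}
Assume Condition~\ref{C1}.
\begin{enumerate}
\item[(a)] Suppose that Conditions~\ref{C2} and~\ref{C3} hold. Let
 $B\subset\M$ be bounded and non-empty, and let $q=(y_q,z_q)\in\M$ satisfy
 $|z_q|<1$ or $y_qz_q\ge0$. Then there are $T>0$ and a bounded, piecewise
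 continuous control $u$ with $S_T(B;u)=\{q\}$.
\item[(b)] If Condition~\ref{C3} fails, then every set $N_T(z_0,q;u)$ is
 discrete. In particular, no set with non-empty interior can be reset.
\end{enumerate}
\end{theorem}

The targets excluded in (a) are not reached by any solution at a positive time.

\subsection{Proof of the main result}\label{ss:proof}

We first show that merging requires a focal point. We then reset a short
plastic segment, and finally squeeze any bounded set into that segment.

\subsubsection{Focal arcs}

Along an elastic solution $x(\cdot)$, the linearized equation is
\begin{equation}\label{eq:jacobi}
 \ddot\xi=f_y(x)\dot\xi+f_z(x)\xi.
\end{equation}
We call $[s,t]$ a \emph{focal arc} of $x$ if $x$ is elastic on $[s,t]$,
$|z(t)|=1$, and the solution of \eqref{eq:jacobi} with $\xi(s)=0$ and
$\dot\xi(s)=1$ satisfies $\dot\xi(t)=0$. The next lemma allows grazing contacts
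and infinitely many plastic phases.

\begin{lemma}\label{lem:focal}
Let $a$ be a non-isolated point of $N_T(z_0,q;u)$. Then the solution $x$ issued
from $(a,z_0)$ has a focal arc $[s,t]\subset[0,T]$ such that $s=0$ or $x(s)$ is
a corner.
\end{lemma}

\begin{proof}
Take $a_j\to a$ in $N_T(z_0,q;u)\setminus\{a\}$. The solutions
$x^j=(y^j,z^j)$ issued from $(a_j,z_0)$ converge uniformly to $x$.

\emph{Step 1. The endpoints.} Let $t_j$ be the first time at which $x^j=x$, and
put
\[
 \Lambda_j:=\{r\in[0,t_j): z^j(r)=z(r)\}.
\]
This set contains $0$, and $y^j\ne y$ on it. By \eqref{eq:short}, there is
$\delta>0$, independent of $j$, with $\Lambda_j\subset[0,t_j-\delta]$. In
particular, $\Lambda_j$ is compact. Along a subsequence, $t_j\to t$ and
$\Lambda_j\to\Lambda\subset[0,t-\delta]$ in the Hausdorff metric. Let $s$ be
the largest $r\in\Lambda$ such that $r=0$ or $|z(r)|=1$. Choose
$s_j\in\Lambda_j$ with $s_j\to s$.

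If $|z(t)|<1$, then for large $j$ both $x^j$ and $x$ solve the unconstrained
equation on a fixed neighborhood of $t$ in $[0,T]$. Backward uniqueness
contradicts the choice of $t_j$. Hence $|z(t)|=1$.

\emph{Step 2. Elasticity.} We claim that each $r\in(s,t)$ has a neighborhood on
which $x^j$ is elastic for all large $j$. This is clear if $|z(r)|<1$. Suppose
that $z(r)=1$; the case $z(r)=-1$ is symmetric. Then $r\notin\Lambda$, so
$z^j\ne z$ on a fixed small interval around $r$ for large $j$. Since
$z^j(r)\le z(r)$, we get $-1<z^j<z\le1$ on that interval, which proves the
claim. Passing to the limit, $x$ is elastic on $[s,t]$.

Let $s>0$ and, say, $z(s)=1$. Elasticity after $s$ gives $y(s)\le0$. If
$y(s)<0$, then $\dot z=y<0$ just before $s$, which is incompatible with
$z\le1$. Thus $x(s)$ is a corner.

\emph{Step 3. Linearization.} On $[s_j,T]$, put
\[
 (Y^j,Z^j):=\frac{x^j-x}{y^j(s_j)-y(s_j)}.
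\]
By \eqref{eq:diff} and \eqref{eq:short}, the functions $Y^j$ are uniformly
Lipschitz, and
\[
 Y^j(s_j)=1,\qquad Y^j(t_j)=0,\qquad |Z^j(r)|\le C(r-s_j).
\]
Fix a compact subinterval of $(s,t)$. By Step~2, for large $j$ we have
$\dot Z^j=Y^j$ there, and $Z^j$ solves a linear equation whose coefficients
converge uniformly to those of \eqref{eq:jacobi}. A subsequence of $(Y^j,Z^j)$
therefore converges, locally uniformly in $(s,t)$, to $(\dot\xi,\xi)$ for a
solution $\xi$ of \eqref{eq:jacobi}. The uniform bounds give $\xi(s)=0$,
$\dot\xi(s)=1$ and $\dot\xi(t)=0$.
\end{proof}

\subsubsection{Resetting a plastic segment}

To merge a whole interval of states, we also need second-order information.
Given a path $x(t)$, $t\le0$, and a point $p=(y_p,z_p)\in\Pl$, we solve
\eqref{eq:jacobi} backward in time, together with
\begin{equation}\label{eq:W}
\begin{gathered}
 \dot W=f_y(x)W+\xi\,D^2f(x)\big[(\dot\xi,\xi),(\dot\xi,\xi)\big],\\
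 \xi(0)=1,\qquad\dot\xi(0)=0,\qquad W(0)=f_z(p)/y_p.
\end{gathered}
\end{equation}
The function $W$ will measure the curvature of a curve of states. The following
lemma is proved in Appendix~\ref{app:arc}.

\begin{lemma}\label{lem:arc}
Assume Conditions~\ref{C1}--\ref{C3}. Possibly after the reflection
$(x,u)\mapsto(-x,-u)$, there are $s<0$ and a smooth elastic solution
$\bar x=(\bar y,\bar z)$ on $[s,0]$ such that
\[
 \bar x(s)=(0,1),\qquad \bar z>-1\ \text{ on }[s,0),\qquad
 p:=\bar x(0)\in\Pl,
\]
and the solution of \eqref{eq:jacobi}, \eqref{eq:W} along $\bar x$ satisfies
\[
 \xi>0\ \text{ on }(s,0],\qquad\xi(s)=0,\qquad W(s)>0.
\]
\end{lemma}

\begin{proposition}\label{prop:segment}
If a solution as in Lemma~\ref{lem:arc} exists, then a bounded, piecewise
continuous control resets $I\times\{1\}$ for some non-empty open interval
$I\subset(0,\infty)$.
\end{proposition}

\begin{proof}
\emph{Step 1. A family that merges.} Let $u$ be the control of $\bar x$ on
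$[s,0]$, extended smoothly beyond $t=0$. Near $t=0$, let $v$ solve
\[
 \dot v=f(v,z_p)+u,\qquad v(0)=y_p,
\]
so that $(v,z_p)$ is a plastic solution. For $\sigma$ in a small interval
$J=[-\sigma_0,\sigma_0]$, put $t(\sigma):=-\sigma/y_p$. Let
$X(t;\sigma)=(Y,Z)(t;\sigma)$ solve the unconstrained system
\begin{equation}\label{eq:free}
 \partial_tY=f(Y,Z)+u,\qquad\partial_tZ=Y,
\end{equation}
with $X(t(\sigma);\sigma)=(v(t(\sigma)),z_p)$. For small $\sigma_0$, this
family is defined and smooth from time $s$ to slightly beyond $0$, and
$X(\cdot\,;0)=\bar x$ on $[s,0]$.

Differentiating the terminal condition in $\sigma$ gives
\[
 Y_\sigma(t(\sigma);\sigma)=0,\qquad
 Z_\sigma(t(\sigma);\sigma)=v(t(\sigma))/y_p.
\]
Differentiating the first identity again, and using
$\partial_tY_\sigma(0;0)=f_z(p)$, gives $Y_{\sigma\sigma}(0;0)=f_z(p)/y_p$. The
first and second variations of \eqref{eq:free} now show that, at $\sigma=0$,
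\[
 Z_\sigma=\xi,\qquad Y_\sigma=\dot\xi,\qquad
 Z_\sigma Y_{\sigma\sigma}-Y_\sigma Z_{\sigma\sigma}=W.
\]
Since $\dot\xi(s)>0$, at the point $(t;\sigma)=(s;0)$ we have
\begin{equation}\label{eq:fold}
 X=(0,1),\qquad Z_\sigma=0,\qquad Y_\sigma>0,\qquad
 Z_{\sigma\sigma}=-W(s)/\dot\xi(s)<0.
\end{equation}

\emph{Step 2. Placing the envelope on the boundary.} We extend $u$ and $X$ to
times before $s$. To do so, couple \eqref{eq:free} with
\begin{equation}\label{eq:feedback}
 \dot\gamma(t)=-\frac{Y_\sigma}{Z_{\sigma\sigma}}(t;\gamma(t)),\qquad
 u(t)=-f(0,1)+\frac{Y_\sigma^2}{Z_{\sigma\sigma}}(t;\gamma(t)),\qquad
 \gamma(s)=0.
\end{equation}
This is an autonomous differential equation for $(X(t;\cdot),\gamma(t))$ in the
Banach space $\mathrm C^3(J;\R^2)\times\R$. Its right-hand side is Lipschitz
near $(X(s;\cdot),0)$. Indeed, $f$ is smooth, the denominators do not vanish,
and only derivatives of order at most two are evaluated at $\gamma$. We obtain
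a solution on some interval $[s-\varepsilon,s]$, with $u$ continuous there.

By \eqref{eq:feedback}, the time derivative of $Z_\sigma(t;\gamma(t))$
vanishes, so this function is zero. The pair $(a,b)(t):=X(t;\gamma(t))$ then
satisfies
\[
 \dot a=f(a,b)-f(0,1),\qquad\dot b=a,\qquad(a,b)(s)=(0,1),
\]
and is therefore constant. Thus
\begin{equation}\label{eq:envelope}
 X(t;\gamma(t))=(0,1),\qquad Z_\sigma(t;\gamma(t))=0,
 \qquad s-\varepsilon\le t\le s.
\end{equation}
Shrink $J$ and $\varepsilon$ so that $s+\varepsilon<-\varepsilon$, $\gamma$
takes values in $J$, and
\begin{align*}
 &Z_{\sigma\sigma}<0<Y_\sigma\ \text{ and }\ Z>0
   &&\text{on }[s-\varepsilon,s+\varepsilon]\times J,\\
 &z_pv>0,\quad z_pY>0\ \text{ and }\ z_pZ>0
   &&\text{on }[-\varepsilon,\varepsilon]\times J.
\end{align*}
In particular, $\dot\gamma>0$ and $f(0,1)+u<0$ on $[s-\varepsilon,s)$.

\emph{Step 3. The family respects the constraint.} For $\sigma<0$ close to
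zero, put $r(\sigma):=\gamma^{-1}(\sigma)\in(s-\varepsilon,s)$. We claim that
$|Z(t;\sigma)|<1$ for $r(\sigma)<t<t(\sigma)$.
\begin{itemize}
\item If $r(\sigma)<t\le s$, then $Z(t;\cdot)$ is strictly concave. By
 \eqref{eq:envelope}, it attains its maximum $1$ at $\gamma(t)\ne\sigma$.
\item If $s\le t\le s+\varepsilon$, strict concavity gives
 $Z(t;\sigma)<\bar z(t)+\sigma\xi(t)\le1$.
\item On $[s+\varepsilon,-\varepsilon]$, both $\xi$ and $1+\bar z$ have
 positive minima. Hence $-1<Z(t;\sigma)<\bar z(t)\le1$ for $\sigma<0$ close to
 zero.
\item On $[-\varepsilon,t(\sigma)]$, the positive function $z_pZ$ increases
 strictly to $1$.
\end{itemize}
This proves the claim. By uniqueness, the solution of \eqref{eq:model} that is
at $(0,1)$ at time $r(\sigma)$ equals $X(\cdot\,;\sigma)$ until time
$t(\sigma)$, and equals $(v,z_p)$ from then on until time $\varepsilon$. Its
final state $(v(\varepsilon),z_p)$ does not depend on $\sigma$.

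\emph{Step 4. The initial segment.} Solve $\dot y=f(y,1)+u$ backward from
$y(r(\sigma))=0$. If $\varepsilon$ was chosen small, the solution exists down
to time $s-\varepsilon$. It is positive before $r(\sigma)$, because
$f(0,1)+u<0$. So $(y,1)$ solves \eqref{eq:model} and first reaches the corner
at time $r(\sigma)$. The value $y(s-\varepsilon)$ is a continuous injective
function of $\sigma$, and its range contains an open interval $I$. After a
shift of time, $u|_{[s-\varepsilon,\varepsilon]}$ resets $I\times\{1\}$.
\end{proof}

\subsubsection{Squeezing bounded sets}

The function $F:=f(\cdot,1)$ need not be decreasing. We obtain a contraction by
averaging it against a fast oscillation, which is the classical dither
technique \cite{ZS}.

\begin{lemma}\label{lem:squeeze}
For every bounded $B\subset\M$ and every non-empty open interval
$I\subset(0,\infty)$, some bounded, piecewise continuous control maps $B$ into
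$I\times\{1\}$.
\end{lemma}

\begin{proof}
Let $B\subset\{|y|\le R\}$ with $R\ge1$, and apply a constant load
$u\ge1+\max_{|y|\le R}|f|$. From time $2R$ on, all velocities are at least $R$.
Two time units later, all stresses equal $1$. So we may assume that
$B=[a_0,a_0+d_0]\times\{1\}$ with $a_0>0$.

Let $a(t)$ be positive and piecewise linear, with $a(0)=a_0$, and take
$u=\dot a-F(a)$. By scalar comparison, the image of $B$ at time $t$ is
$[a(t),a(t)+d(t)]\times\{1\}$, where
\[
 \dot d=F(a+d)-F(a),\qquad d(0)=d_0.
\]
If $a$ moves linearly from $a_0$ to a point of $I$, then by continuity some
segment $[a_0,a_0+\delta]\times\{1\}$ with $\delta>0$ is mapped into
$I\times\{1\}$. It remains to map $B$ into this segment.

Since $F(y)\to-\infty$ as $y\to\infty$, there is $L>0$ with
$F(a_0+L+w)-F(a_0+w)\le-1$ for $0\le w\le d_0$. Take
$a(t)=a_0+L\phi(nt)$, where $\phi$ is the $1$-periodic tent function with
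$\phi(0)=0$ and $\phi(1/2)=1$. By first-order periodic averaging
\cite[Chapter~2]{SVM}, as $n\to\infty$ the function $d$ converges, uniformly on
bounded time intervals, to the solution $b$ of
\[
 \dot b=\frac1L\int_0^L\big(F(a_0+w+b)-F(a_0+w)\big)\dd w
 =\frac1L\int_0^{b}\big(F(a_0+L+w)-F(a_0+w)\big)\dd w
\]
with $b(0)=d_0$. This solution satisfies $0\le b(t)\le d_0\e^{-t/L}$. Choose an
integer $T$ with $b(T)<\delta$, and then take $n$ large. We get $a(T)=a_0$ and
$d(T)<\delta$.
\end{proof}

\subsubsection{Completion of the proof}

For (a), apply first the control of Lemma~\ref{lem:squeeze} and then that of
Proposition~\ref{prop:segment}. This maps $B$ to a single point of $\Pl$. From
there, brake along the plastic half-line to the corner by prescribing a linear
velocity. Then follow a smooth function $z$ with values in $[-1,1]$ that starts
at this corner and ends with $(\dot z,z)=q$. Such a function exists by the
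assumption on $q$. This last stage is the construction used for exact
controllability in \cite[Section~3.4]{MNR}.

For (b), let $f_z+\rho f_y\ge\rho^2$ on $\M$, with $\rho\ge0$. If $\xi$ solves
\eqref{eq:jacobi} and $w:=\dot\xi-\rho\xi$, then
\[
 \dot w=(f_y-\rho)w+(f_z+\rho f_y-\rho^2)\xi,\qquad\dot\xi=w+\rho\xi.
\]
The off-diagonal coefficients are non-negative. So $w(s)=1$ and $\xi(s)=0$
imply $w>0$ and $\xi\ge0$, and hence $\dot\xi>0$, at all later times. There are
no focal arcs, and Lemma~\ref{lem:focal} gives the claim. \qed

\begin{remark}[Sharpness of the growth condition]\label{rem:sharp}
The drift $f=(z-2)y+8z+2z^2$ satisfies Condition~\ref{C1}, and
$|Df|+|D^2f|=O(|y|)$. It also satisfies Condition~\ref{C3}, because $f_y$ is
bounded and $f_z$ is unbounded below. Along an elastic solution, however,
$w:=\dot\xi-(2+z)\xi$ obeys $\dot w=-4w$. As above, there are no focal arcs,
and all sets $N_T(z_0,q;u)$ are discrete.
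\end{remark}

\section{Atomic noise and the classical oscillator}\label{sec:app}

We first translate Theorem~\ref{thm:main} into a statement about mixing. We
then turn to linear drifts, where resets can be written down explicitly.

\subsection{Atomic noise}

Fix $T_0>0$ and let $\E:=\mathrm L^2(0,T_0)$. Given i.i.d.\ random variables
$\eta_n$ in $\E$ with law $\ell$, consider the Markov chain
$x_n=S_{T_0}(x_{n-1};\eta_n)$, with transition probabilities $P_n(x,\cdot)$. We
call it \emph{exponentially mixing} if it has a unique stationary measure $\mu$
and there are $C,\gamma>0$ with
\[
 \|P_n(x,\cdot)-\mu\|_\var\le C\e^{-\gamma n}V(x),\qquad V(y,z):=1+y^2,
\]
for all $x\in\M$ and $n\ge1$. A \emph{word} is a finite concatenation of atoms
of $\ell$.

\begin{lemma}\label{lem:words}
\begin{enumerate}
\item[(a)] If $\mathbb E\|\eta_1\|_\E^2<\infty$ and every non-empty bounded set
 is reset by some word, then the chain is exponentially mixing.
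\item[(b)] Let $\ell$ be purely atomic, and suppose that $N_{nT_0}(z_0,q;u)$ is
 countable for all $n$, $z_0$, $q$ and all words $u$ of length $n$. Then, for
 every probability measure $\mu$ on $\M$,
 \begin{equation}\label{eq:singular}
  \|P_n(x,\cdot)-\mu\|_\var=1\quad\text{for all $n\ge1$ and Lebesgue-almost
  every $x\in\M$.}
 \end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:energy}, there are $\beta\in(0,1)$ and $K>0$ with
$P_nV\le\beta^nV+K(1-\beta^n)$ for all $n$. Fix $R>\max\{1,2K\}$. Some word of
length $n$ maps $\{V\le R\}$ to a point $q$. This word has a probability
$\varepsilon>0$, so $P_n(x,\cdot)\ge\varepsilon\delta_q$ on $\{V\le R\}$. Apply
Theorem~\ref{thm:harris} to $P_n$. The resulting measure $\mu$ is
$P_1$-invariant, since $\mu P_1$ is also $P_n$-invariant. The estimate extends
to all times because $P_1$ does not increase total variation distances.

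(b) The measure $P_n(x,\cdot)$ is carried by the countably many points
$S_{nT_0}(x;u)$, where $u$ is a word of length $n$. It is singular to $\mu$
unless one of these points is an atom of $\mu$. The exceptional states $x$ thus
lie in a countable union of closed sets, each of which meets every line
$\{z=z_0\}$ in a countable set. Fubini's theorem completes the proof.
\end{proof}

\begin{theorem}\label{thm:atomic}
Assume Conditions~\ref{C1} and~\ref{C2}. If Condition~\ref{C3} holds, there is
a finite set $\mathcal A\subset\E$ such that the chain is exponentially mixing
whenever $\mathbb E\|\eta_1\|_\E^2<\infty$ and $\ell$ has an atom at each point
of $\mathcal A$. If Condition~\ref{C3} fails, then \eqref{eq:singular} holds
for every purely atomic $\ell$ and every probability measure $\mu$.
\end{theorem}

\begin{proof}
By \eqref{eq:energy}, the zero load maps any bounded set into
$B_0:=\{y^2\le1+C_0/\alpha\}$ at all sufficiently large times. Take a control
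that resets $B_0$, extend it by zero, and cut it into finitely many pieces of
length $T_0$. Let $\mathcal A$ consist of these pieces and the zero function.
Then Lemma~\ref{lem:words}(a) applies. The second claim follows from
Theorem~\ref{thm:main}(b) and Lemma~\ref{lem:words}(b).
\end{proof}

\subsection{The classical model}

From now on, $f=-cy-kz$ with $c,k>0$. Define the impulse response $h$ and the
step response $H$ by
\[
 \ddot h+c\dot h+kh=0,\quad h(0)=0,\quad\dot h(0)=1,\qquad
 H(t):=\int_0^th(r)\,\dd r.
\]
Let $\tau$ be the first positive zero of $\dot h$. Then $h$ increases strictly
on $[0,\tau]$. The length of a focal arc is a zero of $\dot h$, so it is at
least $\tau$. Differentiation verifies the identities
\[
 \dot h^2+ch\dot h+kh^2=\e^{-ct},\qquad \dot h+ch+kH=1.
\]
Evaluating them at $\tau$, we find that the constants \eqref{eq:constants}
satisfy
\begin{equation}\label{eq:identities}
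\begin{gathered}
 \theta=ch(\tau)=1-kH(\tau)\in(0,1),\qquad D_*h(\tau)=2,\\
 (A_*+k)H(\tau)=2,\qquad (A_*+k)h(\tau)=(A_*-k)/c.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:magic}
Under the constant load $-A_*$, the point $q_*:=(-(A_*-k)/c,\,-1)\in\Pl$ is an
equilibrium. The solution issued from $(y_0,1)$, $y_0\ge0$, reaches it at time
\[
 \tau+\frac1c\log\Big(1+\frac{cy_0}{A_*+k}\Big).
\]
\end{lemma}

\begin{proof}
The first claim is immediate from \eqref{eq:model}. The solution obeys
$\dot y=-cy-(A_*+k)$ until it reaches the corner, which accounts for the
logarithmic term. A time $r\le\tau$ later, its state is
$(-(A_*+k)h(r),\,1-(A_*+k)H(r))$. By \eqref{eq:identities}, this is $q_*$ when
$r=\tau$.
\end{proof}

\subsection{The resetting time}

\begin{theorem}\label{thm:time}
Let $f=-cy-kz$ with $c,k>0$, and let $B=[a,a+D]\times[-1,1]$ with $D>0$. Denote
by $T(B)$ the infimum of the times in which $B$ can be reset, and put
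$L_D:=c^{-1}\log(1+cD/(2k))$. Then
\[
 \max\{\tau,L_D\}\le T(B)\le\tau+L_D.
\]
Moreover, $T(B)=\tau$ if and only if $D\le D_*$.
\end{theorem}

\begin{proof}
\emph{Step 1. Lower bounds.} Suppose that $B$ is reset in time $T$, and
consider the solutions issued from $(a+D,0)$ and $(a,0)$. By
Lemma~\ref{lem:focal}, each has a focal arc, so $T\ge\tau$. Their difference
satisfies $\frac{\dd}{\dd t}\Delta y\ge-c\Delta y-2k$, so $T\ge L_D$.

Suppose now that $T\le\tau+\varepsilon$ with $0<\varepsilon<\tau$. Then both
focal arcs contain $[\varepsilon,\tau]$. By \eqref{eq:short}, the difference at
time $\varepsilon$ is $(D,0)+O(\varepsilon)$, uniformly in the control. It
solves the homogeneous linear equation on $[\varepsilon,\tau]$, so
\[
 2\ge\Delta z(\tau)=Dh(\tau)+O(\varepsilon).
\]
Hence $T(B)=\tau$ implies $D\le D_*$.

\emph{Step 2. Preparation.} For any $\delta>0$, we can map $B$ into
$[0,D+2k\delta]\times\{1\}$ in time $\delta$. Take $u=\dot v+cv$, with $v$
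smooth and $v(0)=0$. Then
\[
 |y(t)-\e^{-ct}y(0)-v(t)|\le kt.
\]
Choose $v$ so large on $[\delta/3,2\delta/3]$ that all velocities exceed
$6/\delta$ there. On $[2\delta/3,\delta]$, require $v(t)\ge kt-\e^{-ct}a$, with
equality at $t=\delta$. All stresses reach $1$ by time $2\delta/3$ and remain
there, and the final velocities lie in $[0,D+2k\delta]$.

Since $A_*>k$, Lemma~\ref{lem:magic} gives $T(B)\le\tau+L_D$ as $\delta\to0$.

\emph{Step 3. A fast reset.} Let $D\le D_*$, $0<\varepsilon<\tau$ and
$m:=D_*/\varepsilon$. For $\varepsilon\le t\le\tau$ we have
\begin{equation}\label{eq:gap}
 m\big(H(t)-H(t-\varepsilon)\big)<m\varepsilon h(\tau)=2.
\end{equation}
So there is a piecewise smooth $\psi\in\mathrm C^1[0,\tau+\varepsilon]$ with
\[
\begin{aligned}
 \psi(t)&=0&&\text{on }[0,\varepsilon],\\
 mH(t)-2\le\psi(t)&\le mH(t-\varepsilon)&&\text{on }[\varepsilon,\tau],\\
 \psi(t)&=mH(\tau)-2&&\text{on }[\tau,\tau+\varepsilon].
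\end{aligned}
\]
Indeed, let $\psi$ follow the upper barrier just after $\varepsilon$, keep it
constant just before $\tau$, and interpolate between the barriers. Set
$u:=k-m+\ddot\psi+c\dot\psi+k\psi$. For $0\le r\le\varepsilon$, put
\[
 z^r(t):=1-mH(t-r)+\psi(t),\qquad r\le t\le r+\tau.
\]
Then $\ddot z^r+c\dot z^r+kz^r=u$. Moreover, $|z^r|\le1$. This follows from the
barriers on $[\varepsilon,\tau]$, and from \eqref{eq:gap} at $t=\varepsilon$
and $t=\tau$ on the two remaining intervals.

Thus $(\dot z^r,z^r)$ is an elastic solution. It leaves $(0,1)$ at time $r$ and
reaches $(-mh(\tau),-1)$ at time $r+\tau$. On $[\tau,\tau+\varepsilon]$ we have
$u=-k-cmh(\tau)$, and the latter point is an equilibrium for this load.

On $[0,\varepsilon]$, plastic states with $z=1$ obey $\dot y=-cy-m$. They reach
the corner by time $\varepsilon$ if
$0\le y(0)\le m(\e^{c\varepsilon}-1)/c$. All these states are therefore reset
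in time $\tau+\varepsilon$. Since $m(\e^{c\varepsilon}-1)/c>D_*\ge D$, Step~2
with small $\delta$ gives $T(B)\le\tau+\varepsilon+\delta$. Hence $T(B)=\tau$.
\end{proof}

We do not determine the exact value of $T(B)$ for $D>D_*$.

\subsection{A coin-tossing example}

Let $A>0$, and let $\eta_n$ be the constant function $A$ or $-A$, each with
probability $1/2$.

\begin{theorem}\label{thm:coin}
Let $f=-cy-kz$ with $c,k>0$, and let $T_0>0$.
\begin{enumerate}
\item[(a)] For every $A>0$, the chain has a unique stationary measure $\mu_A$,
 and $P_n(x,\cdot)\to\mu_A$ exponentially fast in the Wasserstein distance
 $\mathrm W_1$ for every $x\in\M$.
\item[(b)] If $A=A_*$, the chain is exponentially mixing in total variation,
 and $\mu_A$ is purely atomic.
\item[(c)] Assume that $c^2\ge4k$, or that $\e^{\lambda T_0}$ is transcendental
 for a root $\lambda$ of $\lambda^2+c\lambda+k=0$. If $A\ne A_*$, then
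 \eqref{eq:singular} holds with $\mu=\mu_A$.
\end{enumerate}
\end{theorem}

For fixed $c$ and $k$, the assumption in (c) excludes at most countably many
$T_0$. It also holds when $c,k,T_0$ are algebraic, because the exponential of a
non-zero algebraic number is transcendental \cite[Chapter~1]{Baker}.

\begin{proof}
\emph{Step 1. Contraction.} For two solutions with the same load, put
$\mathcal E:=(\Delta y)^2+k(\Delta z)^2$. Monotonicity of $\partial g$ gives
$\dot{\mathcal E}\le-2c(\Delta y)^2$. We claim that
$\mathcal E(T_0)\le\beta\mathcal E(0)$, with $\beta<1$ independent of the load
and of the states.

Otherwise there are differences, rescaled so that $\mathcal E(0)=1$, with
$\mathcal E(T_0)\to1$. Then $\Delta y\to0$ in $\mathrm L^2(0,T_0)$. The
convergence is uniform, since
$\frac{\dd}{\dd t}\Delta y=-c\Delta y-k\Delta z$ is bounded. Hence
$k(\Delta z)^2\to1$ uniformly, and $\Delta z$ eventually has constant sign.
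Integrating the equation for $\Delta y$ over $[0,T_0]$ gives a contradiction.

The chain thus strictly contracts the distance $\mathrm W_1$ associated with
the norm $\sqrt{y^2+kz^2}$. Banach's fixed point theorem gives $\mu_A$ and the
convergence in (a). Convergence from every point implies uniqueness among all
probability measures.

\emph{Step 2. The amplitude $A_*$.} Under the load $A_*$, the point $-q_*$ is
an equilibrium with positive velocity. By Step~1, it attracts bounded sets
uniformly. So a long run of $+A_*$ maps a given bounded set into a bounded
subset of $(0,\infty)\times\{1\}$. By Lemma~\ref{lem:magic}, a long run of
$-A_*$ then maps it to $q_*$. Lemma~\ref{lem:words}(a) gives exponential
mixing. A total variation limit of finitely supported measures is purely
atomic, which completes (b).

\emph{Step 3. Focusing times for $A\ne A_*$.} Fix a right-continuous
realization $u\colon[0,\infty)\to\{\pm A\}$. Let $\Sigma$ be the set of $s>0$
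such that, for some $\iota\in\{\pm1\}$ with $u(s)\ne\iota k$, the solution
starting from $(0,\iota)$ at time $s$ has a focal arc $[s,t]$. We show that
$\Sigma$ is countable.

Suppose not. Then uncountably many $s\in\Sigma$ share the same corner, say
$(0,1)$, the same length $\tau'=t-s$, and the same value $z(t)$. We may assume
that they lie in an open interval $J$ such that neither $J$ nor $J+\tau'$ meets
$T_0\mathbb Z$. Let $u_0$ be the value of $u$ on $J$. The jump times
$t_1<\dots<t_m$ of $u$ in $(s,s+\tau')$ do not depend on $s\in J$, and the
jumps $d_i=\pm2A$ alternate in sign. For the chosen times $s$,
\[
 z(s+\tau')=1-(k-u_0)H(\tau')+\sum_{i=1}^m d_iH(s+\tau'-t_i).
\]
The right-hand side is an entire function of $s$ that takes one value
uncountably often. It is therefore constant, and
\begin{equation}\label{eq:alternating}
 \sum_{i=1}^m d_i\,h(s+\tau'-t_i)=0\qquad\text{for all }s\in\R.
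\end{equation}

Assume that $m\ge1$. If $c^2\ge4k$, then $\tau$ is the only zero of $\dot h$,
so $\tau'=\tau$. For $s\in J$, the terms of \eqref{eq:alternating} are
non-zero, alternate in sign, and decrease strictly in modulus. Their sum cannot
vanish. If $c^2<4k$, then
$h(t)=(\e^{\lambda t}-\e^{\bar\lambda t})/(\lambda-\bar\lambda)$, and
\eqref{eq:alternating} gives $\sum_id_i\e^{-\lambda t_i}=0$. Since
$t_i\in T_0\mathbb Z$, the number $\e^{\lambda T_0}$ is algebraic, contrary to
the assumption.

So $m=0$, and $z(s+r)=1-(k-u_0)H(r)$ for $0\le r\le\tau'$. If $c^2\ge4k$, then
$H>0$ on $(0,\infty)$ and $\tau'=\tau$. If $c^2<4k$, put
$\omega:=|\operatorname{Im}\lambda|$. The critical values of $H$ are
\[
 H(j\pi/\omega)=k^{-1}\big(1-(-1)^j\e^{-cj\pi/(2\omega)}\big).
\]
So again $H>0$ on $(0,\infty)$, and $H$ has a strict maximum over $[0,\infty)$
at $\pi/\omega$.

In both cases, $u_0\ne k$ and $|z(s+\tau')|=1$ give $(k-u_0)H(\tau')=2$. The
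constraint $z\ge-1$ then gives $H\le H(\tau')$ on $[0,\tau']$. When $c^2<4k$,
the positive zeros of $\dot h$ are $\tau+j\pi/\omega$, $j\ge0$, so this also
forces $\tau'=\tau$. By \eqref{eq:identities}, $u_0=-A_*$. This contradicts
$A\ne A_*$.

\emph{Step 4. Countable fibers.} We show by induction on
$\lfloor T/\tau\rfloor$ that every set $N_T(z_0,q;u)$ is countable. Then (c)
follows from Lemma~\ref{lem:words}(b).

Isolated points form a countable set, and for $T<\tau$ there are no others. Let
$a$ be a non-isolated point, and let $[s,t]$ be the focal arc given by
Lemma~\ref{lem:focal}.

If $s=0$, then $t$ is one of the countably many zeros of $\dot h$, and
$h(t)\ne0$. The formula for elastic solutions gives $\pm1=z(t)=h(t)a+b(t)$,
where $b(t)$ does not depend on $a$. This leaves countably many values of $a$.

If $s>0$, then $x(s)=(0,\iota)$ and $s\le T-\tau$. Either $s\in\Sigma$ or
$u(s)=\iota k$. In the second case, put $s':=T_0\lfloor s/T_0\rfloor$. On
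$[s',s]$ the load equals $\iota k$, so $|\dot x|\le C|x-(0,\iota)|$ almost
everywhere. Gr\"onwall's inequality, applied backward, gives $x(s')=(0,\iota)$.
In both cases, $a\in N_r(z_0,(0,\iota);u)$ for some $r$ in the countable set
$(\Sigma\cup T_0\mathbb Z)\cap[0,T-\tau]$. Each of these fibers is countable by
the induction hypothesis.
\end{proof}

\appendix

\section{Construction of the reference arc}\label{app:arc}

We prove Lemma~\ref{lem:arc}. At first, the path $x(\cdot)$ in
\eqref{eq:jacobi} and \eqref{eq:W} is an arbitrary step function, unrelated to
$p\in\Pl$. We then approximate it by an elastic solution, in the manner of the
chattering arguments of control theory.

\paragraph{Step 1. Reaching $\xi=0$.}
As long as $\xi>0$, the ratios $\rho:=\dot\xi/\xi$ and $\kappa:=W/\xi^3$
satisfy
\begin{equation}\label{eq:riccati}
\begin{aligned}
 -\dot\rho&=G(\rho,x):=\rho^2-\rho f_y(x)-f_z(x),&\rho(0)&=0,\\
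 \dot\kappa&=(f_y(x)-3\rho)\kappa+D^2f(x)\big[(\rho,1),(\rho,1)\big],\quad
 &\kappa(0)&=f_z(p)/y_p.
\end{aligned}
\end{equation}
By Condition~\ref{C3} and continuity, every $\rho\ge0$ has a neighborhood on
which $G(\cdot,x)>0$ for some interior point $x$ of $\M$. For fixed $x$ and
large $\rho$, we have $G(\rho,x)\ge\rho^2/2$. By compactness, for any
$\rho_1\ge0$ there is a step function, with finitely many steps and interior
values, that drives $\rho$ backward in time from $\rho_1$ to $+\infty$ in
finite time. At the blow-up time $s$, the function $\xi$ has a simple zero.

\paragraph{Step 2. Arranging $W(s)\ne0$.}
It suffices to reach one value $\rho_1\ge0$ in two ways, with different values
of $\kappa$. Indeed, continue both by the same step function from Step~1. After
a time shift and a rescaling $(\xi,W)\mapsto(b\xi,b^3W)$ with $b>0$, the two
functions $\xi$ agree on the continuation. The difference of the two functions
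$W$ is then a non-zero solution of $\dot W=f_yW$. So they cannot both vanish
where $\xi$ does.

Suppose first that $f_z\not\equiv0$ on $\Pl$. By Condition~\ref{C2},
$f_z(p)/y_p\to0$ as $|y_p|\to\infty$. This ratio therefore takes at least two
values on $\Pl$, and we can take $\rho_1=0$.

Suppose now that $f_z\equiv0$ on $\Pl$, so that $\kappa(0)=0$.
Condition~\ref{C3} with $\rho=0$ gives an interior point $(y_*,z_*)$ with
$y_*\ne0$ and $f_z(y_*,z_*)<0$. The function $\varphi:=f_z(y_*,\cdot)$ vanishes
at $z=\operatorname{sign}y_*$. Hence it vanishes at an endpoint of the
component of $\{\varphi<0\}\cap(-1,1)$ that contains $z_*$. It follows that
$\varphi'/\varphi$ is not constant on this component.

We thus have interior points $x_1,x_2$ at which $f_z<0$ and the ratios
$f_{zz}/f_z$ differ. For $x\equiv x_i$, the function $\rho$ increases from $0$
backward in time, and \eqref{eq:riccati} gives
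\[
 \kappa=\frac{f_{zz}(x_i)}{f_z(x_i)}\,\rho+O(\rho^2).
\]
Any small $\rho_1>0$ will do.

The reflection $(x,u)\mapsto(-x,-u)$ preserves $\xi$ and changes the sign of
$W$. So we may assume that $W(s)>0$.

\paragraph{Step 3. Starting at the corner.}
Put $t_1:=s+\varepsilon$, and redefine $x$ to be $(0,1)$ on $(-\infty,t_1)$. As
$\varepsilon\to0$, the value $\xi(t_1)>0$ tends to zero, while $\dot\xi(t_1)$
and $W(t_1)$ have positive limits. For small $\varepsilon$, the new solution
therefore has a largest zero $s'<t_1$, which is simple, and $W(s')>0$.

\paragraph{Step 4. Approximation by elastic solutions.}
Partition $[t_1,0]$ into intervals $[t_i,t_{i+1})$ of length at most $1/n$, on
each of which $x$ has a constant value $(y_i,z_i)$. Define a discontinuous
function $\tilde z$ as follows. It equals $1$ before $t_1$, it equals
$z_p+y_pt$ on the last interval, and it equals $z_i+y_i(t-t_i)$ on each other
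interval. For large $n$, it takes values in $(-1,1)$ on $[t_1,0)$. Let
$\tilde y$ be its derivative away from the jumps. As $n\to\infty$, the path
$(\tilde y,\tilde z)$ converges to $x$ boundedly and almost everywhere.

For fixed $n$, replace each jump by a ramp of slope $\pm v$, starting at the
jump time and ending when it meets the graph. As $v\to\infty$, the ramps occupy
a total time $O(1/v)$. By Condition~\ref{C2}, they contribute $o(1)$ to the
integral of $|Df|+|D^2f|$ along the path. Fix $v$ large, and smooth the
finitely many kinks with a sufficiently narrow symmetric mollifier.

This gives smooth functions $z^n\colon(-\infty,0]\to[-1,1]$, with $z^n>-1$ for
$t<0$. The elastic solutions $x^n:=(\dot z^n,z^n)$ equal $(0,1)$ on
$(-\infty,t_1-1/n]$, satisfy $x^n(0)=p$, and
\[
 Df(x^n)\to Df(x),\qquad D^2f(x^n)\to D^2f(x)
 \qquad\text{in }\mathrm L^1(s'-1,0).
\]
By Gr\"onwall's inequality, the corresponding triples
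$(\xi^n,\dot\xi^n,W^n)$ converge uniformly on $[s'-1,0]$. Since $s'$ is a
simple zero, the largest zero $s_n$ of $\xi^n$ tends to $s'$. For large $n$, we
have $x^n(s_n)=(0,1)$ and $W^n(s_n)>0$. The restriction of $x^n$ to $[s_n,0]$
is the required solution. \qed

\section{Harris's theorem}\label{app:harris}

We use the following form of Harris's theorem, proved by Hairer and Mattingly
\cite{HM}.

\begin{theorem}\label{thm:harris}
Let $Q$ be a Markov kernel on $\M$, and let $V\colon\M\to[1,\infty)$ be
measurable. Suppose that $QV\le\beta V+K$ with $\beta\in(0,1)$ and $K\ge0$.
Suppose also that, for some $R>2K/(1-\beta)$, there are $\varepsilon>0$ and a
probability measure $\nu$ with $Q(x,\cdot)\ge\varepsilon\nu$ whenever
$V(x)\le R$. Then $Q$ has a unique invariant probability measure $\mu$, and
there are $C,\gamma>0$ such that
$\|Q^j(x,\cdot)-\mu\|_\var\le C\e^{-\gamma j}V(x)$ for all $x$ and $j$.
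\end{theorem}

\end{document}
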